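# Growth of Δ-Regularity under Several Resource Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact Decomposition Branching rounds strict inequalities to a lattice $\frac1\Delta\mathbb Z^n$. For lot-sizing with one joint resource, $\Delta$ is known to be independent of the number of periods $\eta$. We ask what happens with several resources and give the answer for every consumption matrix. If the matrix has a $2\times3$ submatrix without a vanishing $2\times2$ minor, then $\Delta$ is doubly exponential in $\eta$. Otherwise $\Delta$ is bounded or $\log\Delta=\Theta(\eta^k)$, where the integer $k$ is given by the ranks of certain multiplicative groups of rationals. Every $k$ occurs. The lower bounds are forced by unique optimal solutions. We obtain the corresponding classification for facility location and derive lower bounds on the size of the branching tree.

**Keywords:** Mixed-integer programming · Lattices · Δ-regularity · Lot-sizing · Facility location

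## 1 Introduction

Consider the lot-sizing problem with $\mu$ items, $\kappa$ joint resources and $\eta$ periods [13],

$$
\begin{aligned}
\min\quad&\sum_{t=0}^{\eta}h_t^\top s_t+\sum_{t=1}^{\eta}\left(p_t^\top x_t+q_t^\top y_t\right)\\
\text{s.t.}\quad&s_{t-1}-s_t+x_t=d_t,&&t\in[\eta],\\
&x_t\le \operatorname{diag}(c_t)\,y_t,&&t\in[\eta],\\
&Cx_t+By_t\le r_t,&&t\in[\eta],\\
&s_t,x_t\in\mathbb R_+^\mu,\quad y_t\in\{0,1\}^\mu,
\end{aligned}\tag{1}
$$

where all data are nonnegative integers. The variables are stocks, production quantities and set-ups. We fix the *consumption matrix* $C\in\mathbb Z_+^{\kappa\times\mu}$ and assume that it has no zero row or column.

A matrix is *$\Delta$-regular* if $\Delta R^{-1}$ is integral for every non-singular square submatrix $R$ [3]. Let $\Delta_\eta$ be the least such $\Delta$ for the matrix $A_\eta$ of the continuous variables in (1). Halbig, Oertel and Weninger [7] use this number to make Decomposition Branching [16] exact, and it determines the step size of their algorithm. For $\kappa=1$ they show that $\Delta_\eta$ is the least common multiple of the entries of $C$, however long the horizon is. It is then natural to ask *for which consumption matrices the lattice survives a long horizon, and how fast it degenerates for the others.*

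Our main contribution is a complete answer, which also shows that $\Delta$-regularity is not a pessimistic certificate. Let $\delta_\eta$ be the least positive integer such that every feasible instance of (1) has an optimal solution with all entries in $\frac1{\delta_\eta}\mathbb Z$. Then $\delta_\eta\le\Delta_\eta$ by [7, Lemma 4.2]. We prove upper bounds for $\Delta_\eta$ and matching lower bounds for $\delta_\eta$.

Section 2 states the classification and Section 3 proves it. Section 4 treats facility location, and Section 5 returns to Decomposition Branching.

## 2 Classification based on the Consumption Matrix

We first recall what is known and then introduce the invariants that govern $\Delta_\eta$.

The minimal $\Delta$-regularity of a matrix $A$ equals the lcm circuit imbalance of $(A\;\,I)$ [6]. Brand, Koutecký and Ordyniak [4] bound denominators in terms of treedepth and coefficient size, and they give path-like matrices with exponentially large denominators. Their bound does not apply to (1), whose treedepth grows with $\eta$. For arbitrary matrices, Hadamard's inequality gives a doubly exponential bound [7, Lemma 3.2]. Ligthart [9] uses dilation factors of this size and records lower bounds of the same type for worst-case matrices. Closest in spirit is Hirai's classification of the multiflow problems with bounded fractionality [8]. We are not aware of earlier work that determines the growth of the common denominator for (1) with $\kappa\ge2$.

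**Definition 2.1 (Tame and Wild Matrices).** A nonnegative matrix is *wild* if it has a $2\times3$ submatrix whose columns are pairwise linearly independent. Otherwise it is *tame*.

Let $C$ be tame. Any two row supports are nested or disjoint, since otherwise the two rows contain columns of the types $(+,0)$, $(+,+)$ and $(0,+)$. Hence the maximal supports partition the items. We call them *families*. For each family $P$ choose a row $w$ with support $P$. For a row $a$ and items $i,j\in\operatorname{supp}(a)\subseteq P$, define the *gain*

$$g(a,i,j)=\frac{a_iw_j}{a_jw_i}.$$

The gains generate a subgroup $\Gamma_P$ of the multiplicative group $\mathbb Q_{>0}$. It is also generated by all cross ratios $a_ia'_j/(a_ja'_i)$ of positive entries in the columns $P$, so it does not depend on $w$. Let $\rho_P$ be its rank.

**Definition 2.2 (Degree).** The *degree* of a family $P$ is

$$
\deg P=\begin{cases}0&\text{if }\rho_P=0,\\ 1&\text{if }\rho_P\ge1\text{ and }|P|=2,\\ \rho_P+1&\text{if }\rho_P\ge1\text{ and }|P|\ge3.\end{cases}
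$$

The degree $\deg C$ of a tame matrix is the largest degree of a family.

Throughout, implied constants depend only on $C$.

**Theorem 2.3.** *For problem (1) the following holds.*

1. *If $C$ is tame and $\deg C=0$, then $\delta_\eta$ and $\Delta_\eta$ are bounded.*
2. *If $C$ is tame and $\deg C=k\ge1$, then $\log\delta_\eta$ and $\log\Delta_\eta$ are $\Theta(\eta^k)$.*
3. *If $C$ is wild, then $\log\delta_\eta$ and $\log\Delta_\eta$ are $2^{\Theta(\eta)}$.*

To illustrate the theorem, consider

$$
C_1=\begin{pmatrix}1&1&1\\1&1&0\end{pmatrix},\quad
C_2=\begin{pmatrix}1&1\\1&2\end{pmatrix},\quad
C_3=\begin{pmatrix}1&1&1\\1&1&2\end{pmatrix},\quad
C_4=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix}.
$$

Here $\Delta_\eta$ is bounded, $2^{\Theta(\eta)}$, $2^{\Theta(\eta^2)}$ and $2^{2^{\Theta(\eta)}}$, respectively. Note that $C_3$ arises from $C_2$ by merely duplicating an item.

In a tame matrix the ratio $a_i/w_i$ takes at most two values on $P$. Thus each row other than $w$ contributes at most one generator to $\Gamma_P$, and $\deg C\le\kappa$. In particular, the four examples exhaust the behavior for two resources. Every degree $k\ge2$ is attained by the rows $(1,1,1)$ and $(1,1,\ell)$, where $\ell$ runs through $k-1$ primes.

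## 3 Determination of Δ-Regularity for Lot-Sizing

In this section we prove Theorem 2.3. First, we construct instances with prescribed denominators. Then we treat wild matrices, and finally we derive upper and lower bounds for tame ones.

### 3.1 Construction of Fractional Optimal Solutions

A *pattern* is a set $E$ of equations of the forms $s_t^i=0$, $x_t^i=0$ and $a^\top x_t=0$, with $a$ a row of $C$. We require that it contains $s_0=0$ and $s_\eta=0$. Given $f_1,\dots,f_\eta\in\mathbb Z^\mu$, consider the linear system

$$s_t=s_{t-1}+x_t-f_t\quad(t\in[\eta]),\qquad\text{all equations of }E,\tag{2}$$

without sign constraints.

**Lemma 3.1.** *If (2) has a unique solution $(\bar s,\bar x)$, then some instance of (1) has a unique optimal solution, and its continuous part differs from $(\bar s,\bar x)$ by an integer vector. In particular, $\delta_\eta(\bar s,\bar x)$ is integral.*

*Proof.* Choose integers $K>\|(\bar s,\bar x)\|_\infty$ and $L\ge K+\|f\|_\infty$. Put $\sigma_t^i=0$ if $s_t^i=0$ is in $E$, and $\sigma_t^i=K$ otherwise. Define

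$$s_t^*=\bar s_t+\sigma_t,\qquad x_t^*=\bar x_t+L\mathbf 1,\qquad d_t=f_t+\sigma_{t-1}-\sigma_t+L\mathbf 1\ge0.$$

Let $B=0$. Put $c_t^i=L$ if $x_t^i=0$ is in $E$, and $c_t^i=2L$ otherwise. The capacity of row $a$ in period $t$ is $La^\top\mathbf 1$ if $a^\top x_t=0$ is in $E$, and twice this value otherwise. Then $(s^*,x^*)$ is feasible with $y=\mathbf 1$.

Each equation of $E$ corresponds to a valid inequality $s_t^i\ge0$, $x_t^i\le L$ or $a^\top x_t\le La^\top\mathbf 1$. Since (2) has a unique solution, $(s^*,x^*)$ is the only feasible point at which all of them are tight. It is therefore the unique minimizer of the sum of their slacks. To this objective we add a large multiple of

$$\mathbf 1^\top\Big(s_0+\sum_t x_t\Big)=\mathbf 1^\top\Big(s_\eta+\sum_t d_t\Big).$$

This makes all cost coefficients nonnegative, and it keeps the minimizer because $s_\eta^*=0$. Finally, $x^*>0$ forces $y=\mathbf 1$. ∎

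A *direction* is a nonzero vector $v\in\mathbb Z^\mu$ that spans the solution space of some system of equations of the forms $x^i=0$ and $a^\top x=0$. Examples are the unit vectors $e_i$ and the vectors $a_je_i-a_ie_j$ for distinct $i,j\in\operatorname{supp}(a)$. If $v$ is a direction and $v_i\ne0$, we call the projection

$$\pi_{v,i}(s)=s-\frac{s^i}{v_i}\,v$$

a *move*.

**Lemma 3.2.** *Let $v$ be a direction, let $\Pi$ be a product of $n\le\eta-2$ moves, and let $\theta$ be a nonzero entry of $\Pi v$. Then some system (2) has a unique solution, with $\bar s_1=\bar x_1=v/\theta$. In particular, $\delta_\eta v/\theta$ is integral.*

*Proof.* Let $\theta=(\Pi v)_j$. Put $f_{n+2}=e_j$ and $f_t=0$ otherwise. In period 1 impose the equations of $v$, so that $s_1=x_1=\lambda v$ for a scalar $\lambda$.

Periods $2,\dots,n+1$ perform the moves. For the move $\pi_{v',i}$ in period $t$, impose the equations of $v'$ on $x_t$, together with $s_t^i=0$. This forces $s_t=\pi_{v',i}(s_{t-1})$, so that $s_{n+1}=\lambda\Pi v$.

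Finally, impose $x_{n+2}^j=0$ and $s_t=0$ for all $t\ge n+2$. Flow conservation for item $j$ in period $n+2$ gives $\lambda\theta=1$, and all variables are determined. ∎

### 3.2 Wild Matrices

We show that the moves of a wild matrix contain a free semigroup together with its inverses. Freeness follows from the ping-pong argument familiar from the Tits alternative [15]. For $C_4$, the two maps below are those of the Calkin–Wilf tree [5].

**Proposition 3.3.** *Let $C$ be wild. There is an integer $Q\ge1$ such that $\delta_\eta$ is divisible by every prime power $m\le2^{\lfloor(\eta-10)/4\rfloor}$ coprime to $Q$. For $C_4$ one can take $Q=1$.*

*Proof.* We proceed in three steps.

First, we find three directions. Let the wild submatrix use the items $1,2,3$, and keep all other items at zero. Its kernel is spanned by a direction $v$ with $v_1v_2v_3\ne0$. In the coordinates $\xi_i=s^i/v_i$ we have $v=(1,1,1)$, and the two rows become linearly independent vectors with coordinate sum zero. We claim that, after renumbering, there are directions proportional to

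$$u=(0,\alpha,1)\quad\text{and}\quad u'=(\beta,0,1)\qquad\text{with }\alpha,\beta>0.$$

If one of the rows has three nonzero entries, let item 3 be the one whose sign differs from the other two. Then this row supplies both directions. Otherwise the two rows are supported on different pairs. Let item 3 be their common item, and take $\alpha=\beta=1$.

Second, we compose moves on the plane $\xi_3=0$. Direct substitution gives

$$
U:=\pi_{v,3}\pi_{u,2}=\begin{pmatrix}1&1/\alpha\\0&1/\alpha\end{pmatrix},\qquad
V:=\pi_{v,3}\pi_{u',1}=\begin{pmatrix}1/\beta&0\\1/\beta&1\end{pmatrix},
$$

as well as $U^{-1}=\pi_{u,3}\pi_{v,2}$ and $V^{-1}=\pi_{u',3}\pi_{v,1}$. On the ratio $\tau=\xi_1/\xi_2$, the matrices act by $\tau\mapsto\alpha\tau+1$ and $\tau\mapsto\tau/(\beta+\tau)$. These maps are injective and send $(0,\infty)$ into the disjoint intervals $(1,\infty)$ and $(0,1)$. Let $b=(0,1)^\top$, so that $Ub$ has ratio 1. It follows that the $2^n$ vectors $XUb$, where $X$ is a word of length $n$ in $U$ and $V$, are pairwise non-parallel.

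Third, we reduce modulo $m$. Let $Q$ be the product of $|v_1v_2v_3|$ and the numerators and denominators of $\alpha$ and $\beta$. Put $n=\lfloor(\eta-6)/4\rfloor$, and let $m=\ell^k\le2^{n-1}$ with a prime $\ell\nmid Q$. Both $U$ and $V$ are invertible modulo $m$. The projective line over $\mathbb Z/m\mathbb Z$ has $m+m/\ell<2^n$ points, so $XUb$ and $YUb$ define the same point for two distinct words $X,Y$.

Put $Z=(XU)^{-1}YU$. The first entry $z$ of $Zb$ is zero modulo $m$, and it is a nonzero rational because the two vectors are not parallel. Moreover, $Z$ is a product of $4n+4\le\eta-2$ moves. In the original coordinates, these moves map the direction $e_2$ to a vector with first entry $\theta=v_1z/v_2$. By Lemma 3.2, $\delta_\eta/\theta$ is an integer, so $m$ divides $\delta_\eta$.

For $C_4$ we have $v=(1,1,-1)$ and $\alpha=\beta=1$. ∎

Recall that $\log\operatorname{lcm}\{1,\dots,n\}=\Theta(n)$, and that $\operatorname{lcm}\{1,\dots,n\}\ge2^n$ for $n\ge7$ [12]. For $C_4$ and 130 periods, every valid $\Delta$ therefore has more than $10^9$ binary digits.

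### 3.3 Upper Bounds for Tame Matrices

The next lemma turns every non-singular square submatrix of $A_\eta$ into the matrix of a generalized network.

**Lemma 3.4.** *Let $C'$ be a tame matrix with linearly independent rows. Its row space has a basis of vectors with pairwise disjoint supports, each obtained from a row of $C'$ by setting some entries to zero.*

*Proof.* We treat each maximal row support $S$ separately. Fix a row $w$ with support $S$ and an element $o\in S$. For every other row $a$ supported in $S$, the ratio $a_i/w_i$ takes exactly two values on $S$, by tameness and independence. Let $S_a$ be the level set that does not contain $o$. Then $w$ and $a$ span the same space as $w$ and the restriction $w|_{S_a}$.

Suppose that $S_a$ and $S_{a'}$ are neither nested nor disjoint. Since $o$ lies in neither set, the pair $(a_i/w_i,\,a_i'/w_i)$ takes all four values of a set $\{\lambda,\lambda'\}\times\{\nu,\nu'\}$ with $0\le\lambda<\lambda'$ and $0\le\nu<\nu'$. The vectors $(\lambda',\nu)$, $(\lambda',\nu')$ and $(\lambda,\nu')$ are pairwise independent, which contradicts tameness.

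Hence $S$ and the sets $S_a$ are laminar, and they are distinct by independence. For each of these sets $T$, subtract from $w|_T$ the restrictions of $w$ to the maximal members properly contained in $T$. This gives the required basis. ∎

For $\gamma\in\Gamma_P$, let $|\gamma|$ be the least number of gains with product $\gamma$. Let $N(\gamma)$ be the absolute value of the numerator of $\gamma-1$. Define $G_P$ as the set of all $\gamma\in\Gamma_P\setminus\{1\}$ with $|\gamma|\le\kappa\eta$. If $|P|=2$, we require in addition that $|\gamma|\le2$.

**Proposition 3.5.** *Let $C$ be tame. There is an integer $Q$, depending only on $C$, such that $\Delta_\eta$ divides*

$$Q^\eta\prod_P\ \prod_{\gamma\in G_P}N(\gamma)^{\lfloor\kappa\eta/|\gamma|\rfloor}.\tag{3}$$

*In particular, $\log\Delta_\eta=O(\eta^{\deg C})$ if $\deg C\ge1$.*

*Proof.* By Cramer's rule it suffices to show that $\det R$ divides (3) for every non-singular square submatrix $R$ of $A_\eta$. Rows that come from production bounds are signed unit vectors, and we remove them by Laplace expansion. Up to sign, the remaining rows are distinct flow rows $s_{t-1}^i-s_t^i+x_t^i$ and at most $\kappa\eta$ resource rows $-a^\top x_t$.

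First, we transform the resource rows. Those of period $t$ form, up to sign, a submatrix of $C$ with independent rows. We multiply it by an invertible matrix $T_t$ to obtain the basis of Lemma 3.4. Only finitely many different matrices $T_t$ are needed. Now every column has at most one positive and at most one negative entry.

Second, we expand the determinant, as is classical for generalized networks [1, Chapter 15]. We repeatedly expand along rows and columns with a single nonzero entry. What remains is square, with two nonzero entries in each column and at least two in each row. Viewing rows as nodes and columns as edges, it is thus a disjoint union of cycles.

Up to sign, the determinant of a cycle is $1-\gamma$ times a product of one entry from each of its rows. Here $\gamma$ is the product, over the rows of the cycle, of the absolute ratio of the incoming to the outgoing entry. A flow row contributes 1. A resource row that is entered with item $i$ and left with item $j$ contributes $a_i/a_j$ for some row $a$ of $C$.

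The items along the cycle form a closed walk in one family $P$, so the factors $w_j/w_i$ have product 1. Hence $\gamma$ is a product of gains, one for each resource row of the cycle. Also $\gamma\ne1$, since $R$ is non-singular. If $|P|=2$, the cycle lies in a ladder with at most one subdivided rung per period, and so it uses exactly two resource rows. In all cases $\gamma\in G_P$. As the cycles are disjoint, at most $\lfloor\kappa\eta/|\gamma|\rfloor$ of them have the value $\gamma$.

Third, we collect the factors. Let $Q_1$ be a common multiple of the denominators of all possible values $\det T_t$. Let $Q_2$ be a common multiple of the nonzero entries of $C$, and put $Q=Q_1Q_2^\kappa$. We have written the integer $\det R$ as a fraction whose numerator divides (3). Hence $\det R$ divides (3).

Finally, $\log N(\gamma)=O(|\gamma|)$, so each factor in (3) has logarithm $O(\eta)$. The set $G_P$ is empty if $\rho_P=0$, has bounded size if $|P|=2$, and has size $O(\eta^{\rho_P})$ in general. ∎

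If $\deg C=0$, then all gains equal 1. Every row then has the form $a=\lambda_a\,w|_{\operatorname{supp}(a)}$ with $\lambda_a\in\mathbb Q_{>0}$. The scaling argument of [7, Theorem 3.5] extends to this case.

**Proposition 3.6.** *If $C$ is tame and $\deg C=0$, then $\Delta_\eta$ divides the product of $\operatorname{lcm}\{w_i : i\in[\mu]\}$ and the least common multiple of the numerators of the $\lambda_a$.*

*Proof.* Divide the columns of item $i$ by $w_i$, multiply its flow and bound rows by $w_i$, and divide each resource row by $\lambda_a$. This replaces $C$ by the incidence matrix of its row supports, which are laminar.

The scaled matrix is totally unimodular. Indeed, in a non-singular square submatrix we remove the bound rows as before. From each resource row we subtract the rows of the same period whose supports are its maximal proper subsets. This preserves the determinant and leaves at most one $+1$ and at most one $-1$ per column, so the determinant is $\pm1$ [14].

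Undoing the scaling, we get $R^{-1}=DR_0^{-1}D'$ with $R_0^{-1}$ integral. The diagonal matrix $D$ has entries $1/w_i$, and the diagonal matrix $D'$ has entries $w_i$ and $1/\lambda_a$. ∎

### 3.4 Lower Bounds for Tame Matrices

It remains to show that the numbers $N(\gamma)$ share few factors. For rank one, results of this kind are classical [2, 10]. Counting primes through the product of the $N(\gamma)$ goes back at least to Matthews [11]. The following lemma gives the exact order for every rank.

**Lemma 3.7.** *Let $\gamma_1,\dots,\gamma_\rho\in\mathbb Q_{>0}$ be multiplicatively independent, where $\rho\ge1$, and write $\gamma^z=\prod_i\gamma_i^{z_i}$. Then*

$$S(n):=\log\operatorname{lcm}\{N(\gamma^z) : z\in\mathbb Z^\rho,\ 0<\|z\|_\infty\le n\}=\Theta(n^{\rho+1}),$$

*with constants depending on $\gamma_1,\dots,\gamma_\rho$.*

*Proof.* Let $T(n)$ be the sum of $\log N(\gamma^z)$ over the same vectors $z$. Write $\gamma^z=b/b'$ in lowest terms, and let $\nu_\ell$ be the $\ell$-adic valuation. The expression

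$$\log(bb')=\sum_{\ell\text{ prime}}\Big|\sum_i z_i\,\nu_\ell(\gamma_i)\Big|\log\ell$$

is a norm in $z$, so $\log\max\{b,b'\}=\Theta(\|z\|_\infty)$.

The number $N(\gamma^z)=|b-b'|$ is at most $\max\{b,b'\}$, and it is at least half of this value unless $\frac12<\gamma^z<2$. For fixed $z_2,\dots,z_\rho$, this exception occurs for only $O(1)$ values of $z_1$. Hence there are $c_1,c_2>0$ with

$$T(n)\ge c_1n^{\rho+1}\ \text{ for large }n,\qquad S(n)\le T(n)\le c_2n^{\rho+1}\ \text{ for all real }n>0.$$

For a prime power $m=\ell^k$, the set $\Lambda_m=\{z\in\mathbb Z^\rho:\nu_\ell(\gamma^z-1)\ge k\}$ is a subgroup of $\mathbb Z^\rho$. Let $\lambda_m$ be the least maximum norm of a nonzero element, or $\infty$ if there is none. If $\lambda_m\le n$, then $\Lambda_m$ has at most $(2n/\lambda_m+1)^\rho\le(3n/\lambda_m)^\rho$ points in $[-n,n]^\rho$. Consequently,

$$S(n)=\sum_{m:\,\lambda_m\le n}\log\ell,\qquad T(n)\le\sum_{m:\,\lambda_m\le n}\Big(\frac{3n}{\lambda_m}\Big)^{\rho}\log\ell.$$

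The terms of the second sum with $2^{-j-1}n<\lambda_m\le2^{-j}n$ contribute at most

$$(6\cdot2^j)^\rho\,S(2^{-j}n)\le6^\rho c_2\,2^{-j}\,n^{\rho+1}.$$

Choose a constant $J$ with $6^\rho c_22^{1-J}\le c_1/2$. Then all terms with $\lambda_m\le2^{-J}n$ together contribute at most $\frac12c_1n^{\rho+1}$. The remaining terms contribute at most $(3\cdot2^J)^\rho S(n)$. Thus $(3\cdot2^J)^\rho S(n)\ge\frac12c_1n^{\rho+1}$ for large $n$. ∎

**Proposition 3.8.** *If $C$ is tame and $P$ is a family with $\deg P\ge1$, then $\log\delta_\eta=\Omega(\eta^{\deg P})$.*

*Proof.* We use the weighted stocks $\xi_i=w_is^i$ for $i\in P$. For $v=a_je_i-a_ie_j$, the move $\pi_{v,i}$ empties item $i$ and adds $g(a,i,j)\,\xi_i$ to $\xi_j$. We call it a *transfer* from $i$ to $j$ by row $a$. Transfers by $w$ have gain 1.

First, let $P=\{1,2\}$. A transfer from 1 to 2 followed by a transfer back can multiply $e_1$ by a rational $g>1$, using $w$ for one of them and a suitable row $a$ for the other. By Lemma 3.2, the numerator of $g^n$ divides $\delta_\eta$ for $n=\lfloor(\eta-2)/2\rfloor$. Hence $\delta_\eta\ge2^n$.

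Second, let $|P|\ge3$ and $1,2\in P$. We start with the direction $v=w_2e_1-w_1e_2$, which consists of the two weighted amounts $w_1w_2$ and $-w_1w_2$. Since a third item is available, at most three transfers by $w$ place the two amounts on any prescribed ordered pair of distinct items.

To multiply the positive amount by $g(a,i,j)$, place it on $i$, place the negative amount outside $\{i,j\}$, and transfer from $i$ to $j$ by row $a$. In this way, at most $4|\gamma|$ moves multiply the positive amount by any given $\gamma\in\Gamma_P\setminus\{1\}$. One more transfer by $w$ merges both amounts on some item $j$, whose stock is then

$$\theta=\frac{w_1w_2(\gamma-1)}{w_j}.$$

If $4|\gamma|+1\le\eta-2$, Lemma 3.2 shows that $\delta_\eta w_2/\theta$ is an integer. Hence $N(\gamma)$ divides $\delta_\eta w_j$.

For a basis of $\Gamma_P$ we have $|\gamma^z|=O(\|z\|_\infty)$. Lemma 3.7 therefore gives $\log\delta_\eta=\Omega(\eta^{\rho_P+1})$. ∎

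*Proof of Theorem 2.3.* Recall that $\delta_\eta\le\Delta_\eta$. Statement 1 follows from Proposition 3.6, and statement 2 from Propositions 3.5 and 3.8.

For statement 3, note that $A_\eta$ has $O(\eta)$ rows and that its columns have bounded norm. By Hadamard's inequality its subdeterminants have absolute value $2^{O(\eta)}$. So $\Delta_\eta$ divides $\operatorname{lcm}\{1,\dots,2^{O(\eta)}\}$, and $\log\Delta_\eta\le2^{O(\eta)}$. The lower bound follows from Proposition 3.3, because removing the primes that divide $Q$ lowers $\log\operatorname{lcm}\{1,\dots,n\}$ by only $O(\log n)$. ∎

## 4 Extension to Facility Location

The second model studied in [7] is capacitated facility location, again with one resource. We now let the columns $C^1,\dots,C^\mu$ of $C$ be the demand vectors of $\mu$ client types. There are at most $\eta$ facilities $j$ and at most $\eta$ clients $\nu$ of each type. With $i(\nu)$ the type of client $\nu$, the constraints are

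$$\sum_jx_{\nu j}=1\ \ \text{for all }\nu,\qquad\sum_\nu C^{i(\nu)}x_{\nu j}\le r_jy_j\ \ \text{for all }j,\qquad x\ge0,\ y\text{ binary}.\tag{4}$$

The capacities $r_j\in\mathbb Z_+^\kappa$ and the nonnegative integer costs are arbitrary. Define $\delta_\eta^{FL}\le\Delta_\eta^{FL}$ as before. Let $C^+$ arise from $C$ by doubling every column. It is tame if and only if $C$ is, and it has the same groups $\Gamma_P$. Its families have degree $\rho_P+1$ whenever $\rho_P\ge1$.

**Theorem 4.1.** *Theorem 2.3 holds for $\delta_\eta^{FL}$ and $\Delta_\eta^{FL}$, with $\deg C^+$ in place of $\deg C$.*

*Proof.* For the upper bounds, facilities take the role of periods and client rows take the role of flow rows. The matrix has $O(\eta)$ rows and columns of bounded norm, which settles the wild case. The resource rows of one facility form a submatrix of $C$ with repeated columns, and repetition does not affect the matrices $T_t$. So the proofs of Propositions 3.5 and 3.6 apply, except for the ladder argument for $|P|=2$, which is not needed here.

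For the lower bounds, put $T=\lfloor\eta/(2\mu+1)\rfloor$. Consider a system (2) for $C^+$ with $T$ periods and a unique solution $(\bar s,\bar x)$. We show that $\delta_\eta^{FL}\bar s$ is integral. Then Lemma 3.2, and with it Propositions 3.3 and 3.8, hold for $\delta_\eta^{FL}$ with $C^+$ and $T$ in place of $C$ and $\eta$.

First, we build the instance. There is a *main* facility for each period $t$, and a *private* facility for each pair $(i,t)$ such that $x_t^i=0$ is in $E$. Let $\varphi(i,t)$ be this private facility if it exists, and the main facility of period $t$ otherwise. For each item $i$ of $C^+$ and each $t\in[T-1]$ there is a client $(i,t)$ whose demand is column $i$ of $C^+$. The share of this client assigned to $\varphi(i,t)$ is the fractional part of $\bar s_t^i$, and the rest is assigned to $\varphi(i,t+1)$. The capacities are the resulting loads, rounded up.

Second, we identify tight constraints. Modulo 1, the load of a facility $F$ of period $t$ in row $a$ equals $\sum_{i:\varphi(i,t)=F}a_i\bar x_t^i$. Thus all resource constraints of a private facility are tight. Row $a$ of the main facility is tight whenever $a^\top x_t=0$ is in $E$.

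Third, we show that the assignment is a vertex of (4) with $y=\mathbf 1$. A perturbation that keeps all tight constraints tight changes the two shares of client $(i,t)$ by some $\sigma_t^i$ and $-\sigma_t^i$, and changes nothing else. Put $\sigma_0=\sigma_T=0$ and $z_t=\sigma_t-\sigma_{t-1}$. The shares that are zero give $\sigma_t^i=0$ whenever $s_t^i=0$ is in $E$. The private facilities give $z_t^i=0$, and the main facilities then give $a^\top z_t=0$, for the corresponding equations of $E$. So $(\sigma,z)$ solves the homogeneous version of (2) and must vanish.

This vertex is the unique minimizer of some integer cost vector. We make that vector nonnegative by adding a constant to all its entries. With zero opening costs, every optimal solution uses this assignment. ∎

## 5 Consequences for Decomposition Branching

Let $\Delta$DB denote the algorithm of [7], with one block per item and the resource constraints as linking rows. It branches on a block with fractional set-ups if that block cannot attain its LP cost within the resources it uses in the LP solution. For each linking row, one child then requires the block to use at least $(\lfloor\Delta u\rfloor+1)/\Delta$, where $u$ is its current usage.

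As in the experiments of [7], we fix the initial stock at zero. Theorem 2.3 is unaffected, since $A_\eta$ only loses columns and the solutions in Lemma 3.1 have $s_0=0$. The next instance adapts the two-block example of [7, Section 4.1].

**Corollary 5.1.** *For every $C$ and $\eta$ there is an instance of (1), with data bounded independently of $\eta$, on which $\Delta$DB creates more than $\Delta$ nodes for every valid $\Delta$. The tree thus has size $2^{2^{\Omega(\eta)}}$ if $C$ is wild, and size $2^{\Omega(\eta^k)}$ if $C$ is tame of degree $k\ge1$.*

*Proof.* Renumber so that $\alpha=C_{11}>0$, and write $x=x_1^1$ and $y=y_1^1$. Let $d_1^1=1$ and $B_{11}=2$, and let all other demands and entries of $B$ be zero. All production bounds are 2, and all resource capacities exceed the largest entry of $C$ by 2. The variable $x$ has cost $\alpha$, and all others have cost 1. The optimal value is $\alpha+1$.

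For $0\le j<\Delta$, consider the LP relaxation with the additional constraint

$$\alpha x+2y\ge\alpha+1+j/\Delta.$$

For $j=0$ it is redundant, so this is the root. Since $x\ge1$, the unique optimum has $x=1$, $y=\frac12(1+j/\Delta)$ and all other variables zero. Its value is less than $\alpha+1$, so the node is never pruned by bound. Only block 1 is fractional, and its subproblem is infeasible because an integer set-up needs $\alpha+2$ units of resource 1. One of the children is the node for $j+1$. This gives a path of $\Delta+1$ nodes. ∎

For wild matrices, and for degree at least two, the tree is therefore eventually larger than the number $2^{\mu\eta}$ of all set-up vectors.

**Remark 5.2.** For a fixed tame matrix, the valid regularity (3) can be computed in time polynomial in $\eta$. For a wild matrix, no valid $\Delta$ has a binary encoding of polynomial length. Neither does it help to use the coarser lattice generated by all basic solutions [7, Section 2], because all denominators in Proposition 3.3 occur in the single variable $x_1^2$.

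## 6 Conclusion

We have determined the growth of the minimal $\Delta$-regularity, and of the common denominator that optimal solutions actually require, for lot-sizing and facility location with any fixed consumption matrix. The lattice is independent of the horizon exactly when the resource constraints are laminar after scaling rows and columns. Its denominator has polynomial encoding length exactly when no $2\times3$ submatrix has pairwise independent columns. There is no intermediate case between polynomial and exponential encoding length.

We have not determined the base of the exponential in the wild case. It would also be interesting to know whether the same gap holds with joint storage constraints or multi-level product structures, where further kinds of moves appear.

## References

1. R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows*. Prentice Hall, 1993.
2. S. Akiyama and F. Luca. On the least common multiple of Lucas subsequences. *Acta Arithmetica* 161, 2013.
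3. G. Appa and B. Kotnyek. Rational and integral $k$-regular matrices. *Discrete Mathematics* 275, 2004.
4. C. Brand, M. Koutecký, and S. Ordyniak. Parameterized algorithms for MILPs with small treedepth. *AAAI*, 2021. arXiv:1912.03501.
5. N. Calkin and H. S. Wilf. Recounting the rationals. *American Mathematical Monthly* 107, 2000.
6. F. Ekbatani, B. Natura, and L. A. Végh. Circuit imbalance measures and linear programming. arXiv:2108.03616, 2021.
7. K. Halbig, T. Oertel, and D. Weninger. Exact Decomposition Branching exploiting lattice structures. arXiv:2410.22147, 2024.
8. H. Hirai. The maximum multiflow problems with bounded fractionality. *Mathematics of Operations Research* 39, 2014.
9. K. Ligthart. Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330, 2026.
10. Y. V. Matiyasevich and R. K. Guy. A new formula for $\pi$. *American Mathematical Monthly* 93, 1986.
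11. C. R. Matthews. Counting points modulo $p$ for some finitely generated subgroups of algebraic groups. *Bulletin of the London Mathematical Society* 14, 1982.
12. M. Nair. On Chebyshev-type inequalities for primes. *American Mathematical Monthly* 89, 1982.
13. Y. Pochet and L. A. Wolsey. *Production Planning by Mixed Integer Programming*. Springer, 2006.
14. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
15. J. Tits. Free subgroups in linear groups. *Journal of Algebra* 20, 1972.
16. B. Yıldız, N. Boland, and M. Savelsbergh. Decomposition branching for mixed integer programming. *Operations Research* 70, 2022.
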